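\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newtheorem*{definition}{Definition}
\newenvironment{astep}[1]
  {\par\medskip\noindent\textbf{Step #1.} \itshape\ignorespaces}
  {\par\medskip}

\title{A simpler parallel algorithm for the Hausdorff distance between sets of non-crossing line segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alt and Scharf proved that a CREW-PRAM with $O(n)$ processors can compute the Hausdorff distance between two sets of $n$ line segments in the plane in $O(\log^2 n)$ time, provided that segments of the same set meet only at endpoints. We give a simpler proof. Given the Voronoi diagram of one set, the difficulty is to find where each Voronoi edge first meets the other set. We show that it suffices to decide \emph{whether} an edge is met inside a vertical slab, and to shorten the edge if it is. This needs only sorting and binary search. We also give a short proof of their faster bound for the intersection problem, $O(\log n)$ time on $O(n\log n)$ processors, for red and blue $x$-monotone curves where curves of one color share only endpoints and curves of different colors meet at most twice.
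\end{abstract}

\section{Introduction}

A standard way to compare two shapes is to ask how far a point of one can lie from the other. For compact sets $P$ and $Q$ in the Euclidean plane this gives the directed distance $d_H(P,Q)=\max_{p\in P}\min_{q\in Q}\|p-q\|$. The \emph{Hausdorff distance} $D_H(P,Q)$ is the larger of $d_H(P,Q)$ and $d_H(Q,P)$. This paper simplifies the algorithm of Alt and Scharf~\cite{AS} for computing it in parallel when $P$ and $Q$ consist of line segments. The model is the CREW-PRAM with exact real arithmetic, including square roots.

The starting point is the sequential method of Alt, Behrends and Bl\"omer~\cite{ABB}. They observed that $d_H(P,Q)$ is attained at an endpoint of a segment of $P$, or at the first or last point of $P$ on an edge of the Voronoi diagram of $Q$. Goodrich, \'O'D\'unlaing and Yap~\cite{GOY} showed how to build the diagram in parallel, so the task is to find these first and last points.

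Parallel algorithms that report all red-blue intersections are known for straight segments~\cite{GSG} and for curves~\cite{Rub}, but their output can have quadratic size. Dehne, Maheshwari and Taylor~\cite{DMT} search among the intersections of straight segments without listing them, with $O(n\log^3 n)$ work. Iacono, Khramtcova and Langerman~\cite{IKL} reduce this to $O(n\log n)$ by sequential sweeps. The setting that we need was formulated in~\cite{AS}. In it, a \emph{curve segment} is the graph of a continuous function on a compact interval of positive length.

\begin{definition}
A set $A$ of red and a set $B$ of blue curve segments are \emph{well-behaved} if a common point of two segments of one color is an endpoint of both, a red and a blue segment have at most two common points, and constant time suffices to compute these points and to evaluate a segment at a given $x$-coordinate.
\end{definition}

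\begin{problem}[First-Last Intersection Problem]
For every red segment that meets a blue one, find its leftmost (first) and its rightmost (last) point that lies on a blue segment.
\end{problem}

We prove both theorems of~\cite{AS}, with the small addition that linear storage is enough in part~(a) below.

\begin{theorem}\label{thm:int}
For well-behaved sets with $n$ curve segments in total, a CREW-PRAM can solve the first-last intersection problem
\begin{enumerate}
\item[(a)] in $O(\log^2 n)$ time with $O(n)$ processors and $O(n)$ storage;
\item[(b)] in $O(\log n)$ time with $O(n\log n)$ processors and $O(n\log n)$ storage.
\end{enumerate}
\end{theorem}

Part~(a) and the construction of~\cite{GOY} give the result on the Hausdorff distance.

\begin{theorem}\label{thm:hd}
Let $P$ and $Q$ each consist of $n$ line segments in the plane, where segments of the same set meet only at endpoints. A CREW-PRAM can compute $D_H(P,Q)$ in $O(\log^2 n)$ time with $O(n)$ processors and $O(n\log n)$ storage.
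\end{theorem}

As in~\cite{AS}, we work in the slabs of a segment tree. The hard case is that of red segments which cross a whole slab and blue segments which end inside it. To find the first intersections there, Alt and Scharf split the blue segments according to four configurations, build an interval tree for each slab, trim its intervals by prefix minima and maxima, rebuild the tree, and query it.

For part~(a), and hence for Theorem~\ref{thm:hd}, we do not solve this case at all. We only test whether the red segment is met in the slab. If so, we discard its part to the right of the slab. It now has an endpoint in the slab, so the usual rule of the segment tree passes it down to the children. Eventually it reaches a slab in which its first intersection falls under the easy case.

For part~(b) all levels of the tree must work at once, and we solve the hard case by a recurrence that compares three segments at a time. Neither part needs interval trees or the analysis of configurations.

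\section{Segment Tree and Rank Intervals}\label{sec:tree}

The tools of this section are known. The lists are a version of those in the hereditary segment tree of Chazelle, Edelsbrunner, Guibas and Sharir~\cite{CEGS}. Like Palazzi and Snoeyink~\cite{PS}, we form them for one level at a time.

\paragraph{Segment Tree.}
Draw a vertical line through every endpoint. Let $T$ be a balanced binary tree whose leaves are, from left to right, the closed strips between consecutive lines. We identify each node with its \emph{slab}, the union of the strips below it. One sort of the endpoints yields $T$. Throughout, we use that $O(n)$ items can be sorted in $O(\log n)$ time with $O(n)$ processors and $O(n)$ storage~\cite{Cole}.

Every segment is \emph{listed} in the root. It is listed in another slab $S$ if it meets $S$ and has an endpoint in the parent of $S$. A point lies in at most two slabs of a level. Hence a segment is listed in at most eight slabs of a level, and one processor finds these in $O(\log n)$ time by following the two endpoints down the tree.

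A segment \emph{spans} $S$ if it meets both boundary lines of $S$. A segment that meets $S$ and has no endpoint in $S$ spans it. A listed red segment with no endpoint in $S$ is called \emph{long} in $S$.

\paragraph{Rank Intervals.}
Segments of one color that span $S$ are disjoint in its interior, so their heights on the middle line of $S$ order them from top to bottom. Let $c_1,\dots,c_m$ be such segments, in this order, and let $e$ be a segment of the other color that meets $S$. Clip them all to $S$. Let $t_i(e)$ be the smallest $x$-coordinate of a point of $e\cap c_i$, or $\infty$ if there is none. Let $g$ be the least index such that the left end of $e$ lies on or above $c_g$, or $m+1$ if there is none. We call $c_{g-1}$ and $c_g$, where they exist, the \emph{neighbors} of that end.

\begin{lemma}\label{lem:rank}
We have $t_1(e)\ge\dots\ge t_{g-1}(e)$ and $t_g(e)\le\dots\le t_m(e)$.
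\end{lemma}

\begin{proof}
Let $g\le i<j$ and $t_j(e)<\infty$. The segment $e$ starts on or above $c_i$, and at $t_j(e)$ it is on or below $c_i$. By continuity, $t_i(e)\le t_j(e)$. The other chain is symmetric.
\end{proof}

One binary search finds $g$. By the lemma, the first intersection of $e$ with $c_1\cup\dots\cup c_m$ lies on a neighbor. Moreover, the indices $i$ with $t_i(e)<\infty$ form an interval, the \emph{rank interval} of $e$, whose ends are found by one binary search on each side of $g$.

\section{A Parallel Algorithm for First Intersections}\label{sec:alg}

Last intersections become first intersections after a reflection, so we consider only the latter. The algorithm treats the levels of $T$ in turn, starting at the root. On each level it performs the following four steps, in all slabs $S$ in parallel. The red segments are shortened along the way, while $T$ and the blue segments stay fixed.

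\begin{astep}{1}
Form the list of $S$, using the current endpoints of the segments. Sort the long red segments from top to bottom, and likewise the listed blue segments that span $S$.
\end{astep}

The next step is the easy case, which we handle by Lemma~\ref{lem:rank} in the manner of~\cite{AS,GSG}.

\begin{astep}{2}
For each listed red segment, find its first intersection in $S$ with the listed blue segments that span $S$. If it exists, record it as a candidate.
\end{astep}

For the hard case we ask only for a yes or a no.

\begin{astep}{3}
For each long red segment, decide whether it meets a listed blue segment in $S$.
\end{astep}

This is done by counting. Compute the rank interval of every listed blue segment among the long red ones. Sort the lower ends of the nonempty intervals, and separately their upper ends. The number of intervals that contain $j$ is
\[
\#\{\text{lower ends}\le j\}-\#\{\text{upper ends}<j\},
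\]
which the red segment of rank $j$ obtains by two binary searches.

\begin{astep}{4}
For each red segment that received a yes on this level, take the leftmost slab in which it did, and discard the part of the segment strictly to the right of that slab.
\end{astep}

Each red segment retains its leftmost candidate so far and reports it after the last level.

\section{Proof of Theorem~\ref{thm:int}}

Every candidate is an intersection point, so for correctness it is enough to show that first intersections become candidates. Fix a red segment $a$, its first intersection $p$, and a blue segment $b$ through $p$. Some leaf slab contains $p$ and is spanned by $b$. Let
\[
S_0\supset S_1\supset\dots\supset S_r
\]
be the path from the root towards this leaf, stopped at the first slab that $b$ spans. For $i<r$, the segment $b$ meets $S_i$ without spanning it, so it has an endpoint there. Therefore \emph{$b$ is listed in all of $S_0,\dots,S_r$}.

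\subsection{Part (a)}

Step~4 cuts $a$ only at or to the right of an intersection, so it never discards~$p$. We claim that $a$ is listed in each $S_i$ when that level is treated. This is true for the root. Suppose that it holds for some $i<r$.

If $a$ has an endpoint in $S_i$, it still has one after Step~4, because the left endpoint is fixed and the right one cannot move past $p$. Otherwise $a$ is long in $S_i$, and Step~3 answers yes because of $b$. After Step~4, the right endpoint of $a$ then lies between $p$ and the right boundary of $S_i$. In both cases $a$ has an endpoint in $S_i$ and contains $p\in S_{i+1}$, so it is listed in $S_{i+1}$.

Thus $a$ and $b$ are both listed in $S_r$, which $b$ spans, and Step~2 records $p$.

The lists of a level have $O(n)$ entries in total. With one processor per entry, the level takes a constant number of sorts, with the slab as primary key, and a constant number of binary searches per entry. Each entry writes its results into its own cells, and each red segment reads those of its at most eight entries. A level therefore takes $O(\log n)$ time with $O(n)$ processors and storage, without concurrent writes. There are $O(\log n)$ levels, and they reuse the storage. This proves~(a).

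\paragraph{Remark.}
The bound of two intersections was not used. We needed only to find, in constant time, the first common point in a given slab of a red and a blue segment, or that there is none. In particular, straight red and blue segments may overlap. An endpoint may also lie on another segment of the same color, since segments that span a slab are still disjoint in its interior.

\subsection{Part (b)}

To make the levels independent, omit Step~4 and replace Step~3 as follows.

\begin{astep}{3$'$}
For each long red segment, record as a candidate its first intersection in $S$ with the listed blue segments, if there is one.
\end{astep}

Along the path, $a$ stays listed until it is long in some $S_i$, where Step~3$'$ records $p$, or until it reaches $S_r$, where Step~2 does. It suffices to carry out Step~3$'$ for one level in $O(\log n)$ time with $O(n)$ processors and storage. Then all levels can run at once, and each red segment finishes by scanning its $O(\log n)$ candidates. (Running the levels in turn instead gives a second proof of~(a).)

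Clip the listed segments to $S$, and let $a_1,\dots,a_m$ be the long red ones from top to bottom. They are pairwise disjoint, as they had no endpoints in $S$. For a blue segment $e$, define $t_i(e)$ and $g$ with respect to them as in Lemma~\ref{lem:rank}, and let
\[
D(e)=\{i\ge g : t_i(e)<\infty\}.
\]
This is the interval of ranks that $e$ reaches from above. For every $j$ we shall find an intersection of $a_j$ with $x$-coordinate at most $\min\{t_j(e): j\in D(e)\}$, whenever this set is nonempty. A second run, with the picture reflected in the $x$-axis, covers the ranks reached from below.

The following lemma takes the place of the order property that is obtained in~\cite{AS} by splitting segments. We use one extra red segment, $a_{i-1}$, instead.

\begin{lemma}\label{lem:order}
Let $i\le j$, and let $c,e$ be blue segments such that $D(c)$ and $D(e)$ both contain $\{i-1,\dots,j\}$. If $t_i(c)\le t_i(e)$, then $t_j(c)\le t_j(e)$.
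\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{lem:rank} and the disjointness of the red segments,
\[
t_{i-1}(c)<t_i(c)\le t_i(e)\le t_j(e)<t_j(c).
\]
At both ends of $J=[t_i(c),t_j(c)]$, the segment $c$ is strictly below $a_{i-1}$, which it has already met. It cannot meet $a_{i-1}$ three times, so $c\le a_{i-1}$ throughout $J$.

Let $x$ be the first point of $J$ at which $e$ is defined, so that $x\le t_i(e)$. If $e$ starts at $x$, then $e(x)\ge a_{i-1}(x)\ge c(x)$. If not, then $x=t_i(c)$ and $e(x)\ge a_i(x)=c(x)$. At $x'=t_j(e)$, however, $c$ has not yet reached $a_j$, so $e(x')=a_j(x')<c(x')$. Hence $c$ and $e$ meet over $[x,x']$. Since $t_{i-1}(c)<x\le x'<t_j(c)$, the common point is not an endpoint of $c$, a contradiction.
\end{proof}

We now use the sparse table for range minima (see~\cite{BF}) in reverse, a folklore device for batched range updates. A \emph{window} is a set of $2^k$ consecutive ranks, for some $k\ge0$, and its \emph{top} is its smallest rank.

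\begin{astep}{3$'$.1}
For each blue $e$ with $D(e)=\{g,\dots,l\}\ne\emptyset$, offer $e$ to the window $\{g\}$. If $l>g$, also offer it to the first and the last window of size $2^{\lfloor\log_2(l-g)\rfloor}$ inside $\{g+1,\dots,l\}$.
\end{astep}

\begin{astep}{3$'$.2}
For $k=\lfloor\log_2 n\rfloor,\dots,0$, each window of size $2^k$ that has an offer chooses as its winner an offered segment with least $t_i$, where $i$ is its top. If $k>0$, it offers the winner to its two halves.
\end{astep}

Whenever $e$ is offered to a window of size at least two with top $i$, the set $D(e)$ contains the window and also $i-1$. This holds in Step~3$'$.1 and passes from a window to its halves. By Lemma~\ref{lem:order}, the winner therefore minimizes $t_j$ among the offers for \emph{every} rank $j$ in the window. For windows of size one this is true by definition.

If $j\in D(e)$, then Step~3$'$.1 offers $e$ to a window containing $j$. Follow the halves that contain $j$ down to $\{j\}$. The value $t_j$ of the winner never increases, so the winner $w$ of $\{j\}$ satisfies $t_j(w)\le t_j(e)$, as required.

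For the resource bounds, sort the $O(n)$ initial offers of the level by slab, window size, top $i$ and $t_i$, and keep only the first offer of each window. In round $k$, the kept offers for size $2^k$ are written to distinct cells, one cell per long red segment. The processor of $a_i$ then compares at most three segments: the initial offer in its cell, and the winners of the windows of size $2^{k+1}$ with tops $i$ and $i-2^k$. Afterwards it clears the cell. Each of the $O(\log n)$ rounds takes constant time, and only the winners of the preceding round are stored. This proves~(b).

\section{Proof of Theorem~\ref{thm:hd}}

We spell out the reduction of~\cite{ABB}, including degenerate positions. By symmetry it suffices to maximize $f(z)=\min_{q\in Q}\|z-q\|$ over $P$. First add to $Q$ the sides of a triangle around $P\cup Q$, so large that no side is nearest to a point of $P$.

As in~\cite{AS}, we take the Voronoi diagram of $Q$ from the algorithm of~\cite{GOY}, which runs on a CREW-PRAM in $O(\log^2 n)$ time with $O(n)$ processors and within $O(n\log n)$ storage. The diagram is a subdivision of the plane with $O(n)$ edges. Each face is labeled with a segment of $Q$ that is nearest throughout its closure. Each edge is straight, or is an arc of a parabola on which $f$ is the distance to the focus.

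Rotate the plane so that no straight edge and no segment of $P$ is vertical; a suitable angle is found by sorting their directions. Split the parabolic edges at vertical tangents. Clip the edges to a vertical strip with $P$ in its interior, and drop those that miss this interior. Color the edges red and the segments of $P$ blue. Theorem~\ref{thm:int}(a), with the remark after its proof, gives the first and last point of $P$ on every edge. The labels give $f$ at each of these points in constant time.

On a piece of a blue segment within one closed face, $f$ is the distance to a fixed segment and hence convex. So its maximum over $P$ is attained at a blue endpoint or on an edge. Along a straight edge $f$ is again convex, and along a parabolic edge it grows as we move away from the apex. Thus, among the points of $P$ on an edge, the first or the last maximizes $f$.

It remains to evaluate $f$ at each blue endpoint $p$. Let $E$ be a leaf slab that contains $p$ and is spanned by its blue segment. The interior of $E$ contains points of $P$ and of the triangle, so some edge meets it. All such edges span $E$, and they cut its interior into regions, each inside one face. A neighbor of $p$ among these edges bounds a region with $p$ in its closure. This edge is listed in the first slab that it spans on the path from the root to $E$. It is also a neighbor of $p$ among the listed edges spanning that slab, since all of them span $E$.

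We therefore make one more pass over the levels, with the unshortened edges. On each level, $p$ finds by binary search its neighbors among the listed edges that span its slab on this path. It measures its distance to the labels of the faces beside them. The least distance seen is $f(p)$. This pass takes $O(\log^2 n)$ time with $O(n)$ processors and storage. The largest of the $O(n)$ computed values of $f$ is $d_H(P,Q)$, which proves Theorem~\ref{thm:hd}.

\section{Concluding Remarks}

Once the Voronoi diagram is available, the computation of the Hausdorff distance uses linear storage and needs no separate point location structure. The algorithm of Section~\ref{sec:alg} also applies when a red and a blue curve have any constant number of common points, computable in constant time. The bound of two enters only through Lemma~\ref{lem:order}.

Both intersection algorithms perform $O(n\log^2 n)$ work, as does that of~\cite{AS}. They do not settle the question raised there, whether $O(\log n)$ time can be reached with $O(n)$ processors.

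\begin{thebibliography}{11}

\bibitem{ABB}
H.~Alt, B.~Behrends, and J.~Bl\"omer.
\newblock Approximate matching of polygonal shapes.
\newblock {\em Ann. Math. Artif. Intell.}, 13:251--265, 1995.

\bibitem{AS}
H.~Alt and L.~Scharf.
\newblock Computation of the Hausdorff distance between sets of line segments in parallel.
\newblock arXiv:1207.3962, 2012.

\bibitem{BF}
M.~A. Bender and M.~Farach-Colton.
\newblock The LCA problem revisited.
\newblock In {\em Proc. LATIN 2000}, LNCS 1776, pages 88--94, 2000.

\bibitem{CEGS}
B.~Chazelle, H.~Edelsbrunner, L.~J. Guibas, and M.~Sharir.
\newblock Algorithms for bichromatic line-segment problems and polyhedral terrains.
\newblock {\em Algorithmica}, 11(2):116--132, 1994.

\bibitem{Cole}
R.~Cole.
\newblock Parallel merge sort.
\newblock {\em SIAM J. Comput.}, 17(4):770--785, 1988.

\bibitem{DMT}
F.~Dehne, A.~Maheshwari, and R.~Taylor.
\newblock A coarse grained parallel algorithm for Hausdorff Voronoi diagrams.
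\newblock In {\em Proc. International Conference on Parallel Processing}, 2006.

\bibitem{GOY}
M.~T. Goodrich, C.~\'O'D\'unlaing, and C.-K. Yap.
\newblock Constructing the Voronoi diagram of a set of line segments in parallel.
\newblock {\em Algorithmica}, 9(2):128--141, 1993.

\bibitem{GSG}
M.~T. Goodrich, S.~B. Shauck, and S.~Guha.
\newblock Parallel methods for visibility and shortest path problems in simple polygons.
\newblock In {\em Proc. 6th Symposium on Computational Geometry}, pages 73--82, 1990.

\bibitem{IKL}
J.~Iacono, E.~Khramtcova, and S.~Langerman.
\newblock Searching edges in the overlap of two plane graphs.
\newblock arXiv:1701.02229, 2017.

\bibitem{PS}
L.~Palazzi and J.~Snoeyink.
\newblock Counting and reporting red/blue segment intersections.
\newblock Technical Report TR-93-32, University of British Columbia, 1993.

\bibitem{Rub}
C.~R\"ub.
\newblock Computing intersections and arrangements for red-blue curve segments in parallel.
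\newblock Technical Report MPI-I-92-108, Max-Planck-Institut f\"ur Informatik, 1992.

\end{thebibliography}

\end{document}
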